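# Lifelong Learning of Deep Networks: Any Depth Reduces to Depth Two

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that learns over a long time should be able to build each new skill on those it already has. Learned skills are imperfect, however, and their errors can compound exponentially. We consider a stream of tasks in which each task is a simple function of earlier ones, such as a weighted majority vote, nested to any depth. Every task has its own independent examples, and no data is kept. We give an algorithm that learns every task from polynomially many examples, with no dependence on depth, by minimizing empirical risk over one gate at a time. It works for all gate classes of finite VC-dimension and needs no assumption on the form of the marginals. We then characterize when such streams can be learned efficiently without an optimization oracle: exactly when *unions of single gates* are efficiently PAC learnable. In particular, for non-uniform polynomial-time learners, lifelong learning of arbitrarily deep networks of majority votes is equivalent to learning intersections of halfspaces, and lifelong learning of AND/OR circuits is equivalent to learning DNF.

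## 1 Introduction

A central promise of lifelong learning is that knowledge accumulates. A problem that is out of reach today should become easy once its ingredients have been learned, and its solution should then be an ingredient for the next problem. Over time, such a learner assembles a deep network whose units are the tasks it has solved.

Balcan *et al.* [1] and Pentina and Urner [16] analyzed the first step of this process. In their setting tasks arrive one at a time, only learned predictors are kept, and each task needs its own error guarantee. In [16], new tasks are weighted majority votes over a single layer of base predictors. That work ends by asking which ensemble methods support lifelong learning, and what happens in more complex networks.

The obstacle to depth is error propagation. Once learned predictors serve as inputs to the next task, their mistakes corrupt its training set. The next predictor may then err in new places, where all of its inputs were correct. The total error can thus grow by a constant factor with every layer. Rivest and Sloan [17] overcame this in 1988 for gates from a class of polynomial size, by listing all consistent gates and abstaining when they disagree. Majority votes over many predictors are beyond the reach of that method.

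In this work we remove the restriction on the gates, and we identify exactly the computational problem that remains.

**Summary of our work** Our algorithm stores, with each predictor, a set of inputs on which that predictor is in doubt. Later tasks do not train on these inputs. Unlike in [17], the doubt sets cannot contain all errors. We instead make the *new* undetected errors of a task much rarer than the corruption it inherits. Errors then add up rather than multiply. For $n$ tasks with a common marginal and gates of VC-dimension $v$, this takes $\tilde O(n^4v/\epsilon)$ examples and $O(n)$ single-gate risk minimizations per task, at any depth (Section 4).

In Section 5 we drop the minimization oracle. We prove that learning networks of any depth from a stream of tasks is equivalent to PAC learning unions of gates, a problem of depth two. The gates may come from any class closed under negation and renaming of variables, provided their output can be overridden by a few other inputs, as that of a majority vote can. The proof also shows that both problems are equivalent to reliable agnostic learning [13], and hence to learning under arbitrary covariate shift [12].

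## 2 Related Work

**Lifelong learning.** Guarantees for every task in a stream are known for shared linear features [1], majority votes [16], one hidden layer [3], and general representation classes with replay and joint optimization [21]. In these works tasks share a representation, but do not build on one another to unbounded depth.

**Hierarchies of tasks.** Our setting extends that of Rivest and Sloan [17], and the idea of skipping doubtful inputs is theirs. Their predictors never err unless they abstain. For simple classes such as rectangles, this requirement already costs exponentially many examples [14]. Deng *et al.* [6] learn hierarchies of general modules with a noise-tolerant learner, with an error bound exponential in the depth. Trimbach and Littman [19] use a teacher who filters the examples. Deep structures are also learnable when the *same* input comes with its intermediate labels, as with chain-of-thought supervision [11] or multi-label data [4]. In a stream of tasks, each input has only one label.

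**Techniques.** Our choice of doubt sets by reweighted risk minimization resembles the Rejectron algorithm [7]. That reliable learners can learn unions, such as DNF, is known [13, 12]. We are not aware of a previous proof of the converse. Ours uses the square-loss boosting familiar from multicalibration [8]. Our reduction from unions to lifelong learning uses masked computation [10] with one-time truth tables [9], and turns distinguishers into weak learners as in [20]. Its new ingredient is a way of supplying each layer with masks that the learner cannot predict.

## 3 Formal Setting

### 3.1 General notation and background

A task $\langle D,h^*\rangle$ consists of a distribution $D$ on a domain $\mathcal X$ and a function $h^*:\mathcal X\to\{0,1\}$. The risk of $h$ is $\mathcal L_{D,h^*}(h)=\Pr_{x\sim D}[h(x)\ne h^*(x)]$. We write $[\![\cdot]\!]$ for indicators and identify sets with their indicators. A *weighted majority vote* of bits $z_j$ is a function $[\![\sum_j w_jz_j\ge w_0]\!]$. An *ERM oracle* for a class returns a member with the fewest mistakes on a given sample. The notation $\tilde O$ hides logarithmic factors, including those in $n/\delta$. We make the usual measurability assumptions.

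**Theorem 1** ([2]). *There is a constant $C$ such that the following holds for every class of sets of VC-dimension at most $v$, where $v\ge1$, and all $a,\delta\in(0,1)$. With probability at least $1-\delta$ over an i.i.d. sample of size $m\ge \frac Ca\left(v\log\frac2a+\log\frac1\delta\right)$, every set in the class that contains at most $am/4$ sample points has probability at most $a$. Moreover, unions of $k$ sets from the class have VC-dimension at most $2vk\log_2(3k)$.*

### 3.2 Lifelong learning of deep networks

The learner meets tasks $\langle D_1,h_1^*\rangle,\dots,\langle D_n,h_n^*\rangle$ in order. It draws independent examples from the current task, outputs a predictor $\tilde h_i$, and discards the examples.

Task $i$ comes with a set $\Pi_i\subseteq\{1,\dots,i-1\}$ of possible prerequisites. We assume that $|\Pi_i|<s$ and that $\Pi_j\subseteq\Pi_i$ whenever $j\in\Pi_i$. If nothing is known about the dependencies, $\Pi_i$ consists of all earlier tasks and $s=n$. The task also comes with a class $\mathcal G_i$ of *gates* $g:\mathcal X\times\{0,1\}^{\Pi_i}\to\{0,1\}$, of VC-dimension at most $v_i$, where $v_i\ge1$.

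**Definition 1.** *Task $i$ is $\gamma$-reachable if some $g_i^*\in\mathcal G_i$ depends only on $x$ and on earlier $\gamma$-reachable tasks, and satisfies*
$$\Pr_{x\sim D_i}\left[g_i^*\big(x,(h_j^*(x))_{j\in\Pi_i}\big)\ne h_i^*(x)\right]\le\gamma .$$

The recursion in this definition may have any depth. The marginals may change, as long as prerequisites were seen on the relevant inputs: for some $\kappa\ge1$, we assume $D_i(E)\le\kappa D_j(E)$ for all $j\in\Pi_i$ and all events $E$. An arbitrary common marginal has $\kappa=1$.

Keeping one risk minimizer per task fails even for $\gamma=0$. Take $\mathcal X=\{1,\dots,n\}$, $D(\{1,\dots,i\})=(2/3)^{n-i}$ and $h_i^*(x)=[\![x\le i]\!]$. Let $\mathcal G_i$ contain two gates. The correct one outputs $[\![x=i]\!]$ for $x\ge i$ and copies the value of task $x$ for $x<i$. The other is $[\![x<i]\!]$. Suppose that $\tilde h_1$ misses the exponentially rare point $1$. Inductively, the correct gate applied to the learned predictors errs on $\{1,\dots,i-1\}$, while the other gate errs on $\{i\}$, which has half the mass. So even exact risk minimization always picks the wrong gate, and $\tilde h_n$ has error $1/3$.

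## 4 Algorithm and complexity guarantees

### 4.1 The algorithm

For each label $b$, we learn a set of inputs on which $b$ is a plausible answer.

**Definition 2.** *An $(\alpha,\beta,R)$-cover learner for $\mathcal G$ receives a label $b$, a confidence parameter $\delta'$, and examples $(z,y)$ from a distribution $P$. It outputs a set $F$. For every fixed $P$ and $g\in\mathcal G$, the following must hold with probability at least $1-\delta'$:*
$$P(y\ne b,\ z\in F)\le\beta, \tag{1}$$
$$\text{if } P(g(z)\ne y)\le R\alpha,\ \text{ then }\ P(y=g(z)=b,\ z\notin F)\le\alpha. \tag{2}$$

In (2), the unknown correct gate may be contradicted on mass $R\alpha$. Still, among the points with label $b$ that it gets right, the cover misses only mass $\alpha$. Algorithm 1 is in doubt when both labels are plausible.

---

**Algorithm 1** Lifelong learning with doubt sets

1. **Input** $n,s,\kappa,\epsilon,\delta$. Set $\beta=\epsilon/(5\kappa s)$, $R=\lceil6\kappa s\rceil$, $\delta'=\delta/(4n)$, and fix $(\alpha,\beta,R)$-cover learners with $\alpha\le\beta$.
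2. **For** $i=1,\dots,n$:
   - Let $U_i=\bigcup_{j\in\Pi_i}A_j$ and $z_i(x)=\big(x,(\tilde h_j(x))_{j\in\Pi_i}\big)$.
   - Let $P_i$ be the law of $(z_i(x),h_i^*(x))$ for $x\sim D_i$ conditioned on $x\notin U_i$. Sample from it by discarding examples in $U_i$.
   - For $b=0,1$, run the cover learner for $\mathcal G_i$ on $P_i$ to obtain $F_i^b$.
   - Output $\tilde h_i(x)=[\![z_i(x)\in F_i^1]\!]$ and keep the doubt set $A_i=\{x\notin U_i: z_i(x)\in F_i^0\cap F_i^1\}$.

---

Algorithm 2 builds a cover with an ERM oracle. We state it for $b=1$; for $b=0$ the roles of the labels are exchanged.

---

**Algorithm 2** Learning a cover

1. Draw a sample $S$ of size $m$ and set $t=2R\alpha m$.
2. Let $g_0$ minimize the empirical risk. If it makes more than $t$ mistakes, **return** $\emptyset$. Otherwise set $F=\{g_0=1\}$.
3. Let $S^-$ be the negative examples and $S^+$ the positive examples outside $F$. Find $g\in\mathcal G$ maximizing
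$$\mathrm{score}(g)=16R\cdot|\{z\in S^+:g(z)=1\}|-|\{z\in S^-:g(z)=1\}|.$$
4. If $\mathrm{score}(g)\ge t$, add $\{g=1\}$ to $F$ and go to line 3. Otherwise **return** $F$.

---

Examples are counted with multiplicity. Line 3 is one ERM call, on $S^-$ together with $16R$ copies of $S^+$.

**Theorem 2.** *There is a constant $c>0$ such that the following holds. Run Algorithm 1 with Algorithm 2 and $\alpha=\beta/(136R^2)$, and let $\gamma\le c\epsilon/(\kappa s)^3$. Then, with probability at least $1-\delta$:*

- *Every $\gamma$-reachable task has $\mathcal L_{D_i,h_i^*}(\tilde h_i)\le\epsilon$.*
- *Task $i$ uses $\tilde O\left((\kappa s)^4v_i/\epsilon\right)$ examples.*
- *Task $i$ uses $O(\kappa s)$ ERM calls for $\mathcal G_i$, and only the returned gates are stored.*

**Discussion** Depth does not appear in the theorem. Neither estimation errors, nor the approximation errors $\gamma$, nor the shift $\kappa$ compound. Unreachable tasks do no harm, so the stream need not be arranged by a teacher.

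The cost of a task depends only on the dimension of its own gate class. Suppose that $\kappa=1$, that $k$ tasks come from a ground class $\mathcal H$, and that all others are majority votes over their prerequisites, nested arbitrarily. The total number of examples is then $\tilde O\big(s^4(k\,\mathrm{VC}(\mathcal H)+ns)/\epsilon\big)$. For small $s$ this has the form of the bound for one hidden layer in [16]: $\mathrm{VC}(\mathcal H)$ is not multiplied by $n$. For $s=n$ the benefit is computational rather than statistical, since the learner never optimizes over a network. We do not claim that the exponent 4 is optimal.

### 4.2 Neural networks

If the gates are linear predictors and majority votes, Algorithm 1 grows a network of threshold units. Each task adds $O(\kappa s)$ trained units and a constant number of fixed units that compute $\tilde h_i$ and $A_i$. Existing weights never change. The doubt units only select training examples for later tasks, and the predictors themselves never abstain.

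### 4.3 Analysis

The first lemma concerns a single task, and the second the propagation of errors.

**Lemma 1.** *Let $R\ge1$ be an integer, $\alpha=\beta/(136R^2)$ and $\mathrm{VC}(\mathcal G)\le v$. For a suitable $m=\tilde O(Rv/\alpha)$, Algorithm 2 is an $(\alpha,\beta,R)$-cover learner that makes at most $16R+2$ ERM calls.*

*Proof.* The empty set satisfies (1), so suppose that line 3 is reached. Initially $|S^+|\le t$. Each added gate has score at least $t$ and therefore removes at least $t/(16R)$ examples from $S^+$. Hence at most $16R$ gates are added. Since its score is positive, an added gate covers at most $16R$ negative examples for each example it removes from $S^+$. The number of negative examples in $F$ is thus at most
$$t+16Rt\le34R^2\alpha m=\beta m/4. \tag{3}$$

Now fix $g$ with $P(g(z)\ne y)\le R\alpha$. By the Chernoff bound, it makes at most $t$ mistakes on $S$, except with probability $e^{-R\alpha m/3}$. In that case line 2 does not return, and at termination $\mathrm{score}(g)<t$. Therefore
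$$|\{z\in S^+:g(z)=1\}|<\frac{2t}{16R}=\alpha m/4. \tag{4}$$

The set $F$ is a union of at most $16R+1$ gates. So the events $\{y=0,z\in F\}$ and $\{y=g(z)=1,z\notin F\}$ range over classes of VC-dimension $\tilde O(Rv)$. Theorem 1 turns (3) into (1) and (4) into (2). □

**Lemma 2.** *Let $\gamma\le\alpha\le\beta$. As long as all calls to the cover learner in Algorithm 1 succeed, $D_i(U_i)\le1/2$ for every task, and every $\gamma$-reachable task has error at most $\epsilon$.*

*Proof.* A point in $F_i^0\cap F_i^1$ lies in the cover of the label it does not have. So (1) gives $D_i(A_i)\le2\beta$ for every task, and
$$D_i(U_i\cup A_i)\le2\kappa s\beta\le1/2. \tag{5}$$

For reachable $i$, let $E_i$ be the set of $x\notin U_i\cup A_i$ on which $\tilde h_i$ is wrong, although $\tilde h_j$ is correct for all reachable $j\in\Pi_i$. We show by induction that $D_i(E_i)\le3\alpha$.

Suppose that $x\notin U_i$ and that $\tilde h_j(x)$ is wrong for some reachable $j\in\Pi_i$. Take the smallest such $j$. Since $\Pi_j\subseteq\Pi_i$ and $U_j\cup A_j\subseteq U_i$, we have $x\in E_j$. Such points have total $D_i$-mass at most $3\kappa(s-1)\alpha$. On all other points outside $U_i$, the inputs that $g_i^*$ depends on are correct. With (5),
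$$P_i(g_i^*(z)\ne y)\le2\big(\gamma+3\kappa(s-1)\alpha\big)\le R\alpha .$$
Thus (2) applies to $g_i^*$, for both labels.

Let $x\in E_i$ have label $b$. Then $z_i(x)\notin F_i^b$. For $b=1$ this is the definition of $\tilde h_i$. For $b=0$ it holds because $z_i(x)\in F_i^1$ and $x\notin U_i\cup A_i$. Moreover, $g_i^*(z_i(x))=b$ on $E_i$, except on a set of mass at most $\gamma$. By (2), $D_i(E_i)\le2\alpha+\gamma\le3\alpha$, which completes the induction.

Every error of $\tilde h_i$ lies in $U_i\cup A_i$, in $E_i$, or in $E_j$ for a reachable $j\in\Pi_i$. Hence $\mathcal L_{D_i,h_i^*}(\tilde h_i)\le2\kappa s\beta+3\kappa s\alpha\le\epsilon$. □

*Proof of Theorem 2.* 1. Both $P_i$ and $g_i^*$ are fixed before the examples of task $i$ are drawn. By Lemma 1, all $2n$ calls to Algorithm 2 succeed with probability at least $1-\delta/2$.

2. Since $\alpha=\Theta(\epsilon/(\kappa s)^3)$, a small enough $c$ ensures $\gamma\le\alpha$. Lemma 2 gives the error guarantee.

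3. Each call needs $m=\tilde O(R^3v_i/\beta)=\tilde O((\kappa s)^4v_i/\epsilon)$ examples from $P_i$. As $D_i(U_i)\le1/2$, drawing $4m$ examples of the task suffices, except with probability $e^{-m/2}\le\delta'$. This adds at most $\delta/2$ to the failure probability.

4. Lemma 1 bounds the number of ERM calls. The returned gates determine $\tilde h_i$ and $A_i$. □

## 5 Lifelong learning without an oracle

Risk minimization on corrupted data can be intractable even for a single gate. We now determine how much computational power is really needed.

Let $\mathcal H$ be a class of Boolean functions, with members on any number $N$ of variables. We call it *standard* if its members have descriptions of length $\mathrm{poly}(N)$ that can be evaluated in polynomial time, it contains the constants, and it is closed under negation and under renaming (permuting variables and adding unused ones). We allow a gate to be overridden by a few of its inputs:
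$$\mathcal H^+=\{(h\vee a_1\vee a_2)\wedge a_3\wedge a_4:\ h\in\mathcal H,\ \text{each } a_j \text{ a literal or a constant}\}.$$
Weighted majority votes form a standard class, since integer weights of polynomial length suffice. They satisfy $\mathcal H^+=\mathcal H$, because an override is a voter with a large weight.

A *curriculum over $\mathcal H$* is a sequence of tasks with an arbitrary common marginal on $\{0,1\}^d$, such that $h_i^*(x)=g_i^*(x,h_1^*(x),\dots,h_{i-1}^*(x))$ with $g_i^*\in\mathcal H^+$. A learner is *efficient* if it is a randomized circuit of size polynomial in the problem parameters, $1/\epsilon$ and $1/\delta$. It may output any circuit as its hypothesis.

**Theorem 3.** *For every standard class $\mathcal H$, the following are equivalent.*

- **(a)** *An efficient lifelong learner achieves, with probability $1-\delta$, error at most $\epsilon$ on every task of any curriculum over $\mathcal H$.*
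- **(b)** *An efficient learner with simultaneous access to independent examples of all tasks achieves, with probability $9/10$, error at most $1/10$ on the last task of any curriculum over $\mathcal H$.*
- **(c)** *Unions of $T$ functions from $\mathcal H$ on $N$ variables are PAC learnable, efficiently in $N$ and $T$.*
- **(d)** *$\mathcal H$ is efficiently reliably learnable [13]. That is, under any distribution of labeled examples, one can achieve false positive mass at most $\epsilon$, and false negative mass at most $\epsilon$ above that of the best member of $\mathcal H$ without false positives.*

*If $\mathcal H$ is the class of conjunctions and disjunctions, the equivalence also holds for curricula with gates from $\mathcal H$ itself.*

The proof is in the supplementary material. Only the implication from (b) to (c) uses non-uniformity.

**Discussion** If every input carried the labels of all tasks, one could learn each gate separately from its true inputs, a problem of depth one. With examples of the last task alone, one would face a general circuit. Theorem 3 places lifelong learning exactly at depth two. It also shows that storing old data does not enlarge what is efficiently learnable.

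For majority votes, (c) is, after complementing, the problem of learning intersections of halfspaces. For AND/OR gates it is DNF learning. An efficient algorithm for either shallow problem would therefore handle curricula of every depth. Both are hard under cryptographic assumptions [15, 5]. If these assumptions hold against circuits, the oracle in Theorem 2 cannot be removed for these gates.

The other side of the characterization is not empty. Unions of parities, and of constant-degree polynomials over $\mathbb F_2$, are learnable by Gaussian elimination. Taking $\mathcal H$ to be the constants gives circuits of bounded fan-in, as in [17].

## 6 Conclusion

We have shown that a learner can build on its own imperfect predictors to any depth, without keeping data or retraining, if it also records where those predictors are in doubt. The computational cost of doing so is that of learning a union of gates. Two questions remain open. The first is the optimal dependence on $s$ in Theorem 2. The second concerns examples that carry the labels of several tasks, but not of all: how many joint labels are needed before depth two gives way to depth one?

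## References

[1] M.-F. Balcan, A. Blum, S. Vempala. Efficient representations for lifelong learning and autoencoding. COLT, 2015.

[2] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik-Chervonenkis dimension. JACM, 1989.

[3] X. Cao, W. Liu, S. Vempala. Provable lifelong learning of representations. AISTATS, 2022.

[4] A. Daniely. Deep networks learn deep hierarchical models. arXiv:2601.00455, 2026.

[5] A. Daniely, G. Vardi. From local pseudorandom generators to hardness of learning. COLT, 2021.

[6] Z. Deng, Z. Fryer, B. Juba, R. Panigrahy, X. Wang. Provable hierarchical lifelong learning with a sketch-based modular architecture. arXiv:2112.10919, 2021.

[7] S. Goldwasser, A. Kalai, Y. Kalai, O. Montasser. Beyond perturbations: learning guarantees with arbitrary adversarial test examples. NeurIPS, 2020.

[8] Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. ICML, 2018.

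[9] Y. Ishai, E. Kushilevitz, S. Meldgaard, C. Orlandi, A. Paskin-Cherniavsky. On the power of correlated randomness in secure computation. TCC, 2013.

[10] Y. Ishai, A. Sahai, D. Wagner. Private circuits: securing hardware against probing attacks. CRYPTO, 2003.

[11] N. Joshi, G. Vardi, A. Block, S. Goel, Z. Li, T. Misiakiewicz, N. Srebro. A theory of learning with autoregressive chain of thought. COLT, 2025.

[12] A. Kalai, V. Kanade. Efficient learning with arbitrary covariate shift. ALT, 2021.

[13] A. Kalai, V. Kanade, Y. Mansour. Reliable agnostic learning. JCSS, 2012.

[14] J. Kivinen. Reliable and useful learning with uniform probability distributions. ALT, 1990.

[15] A. Klivans, A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. JCSS, 2009.

[16] A. Pentina, R. Urner. Lifelong learning with weighted majority votes. NIPS, 2016.

[17] R. Rivest, R. Sloan. Learning complicated concepts reliably and usefully. AAAI, 1988.

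[18] R. Schapire. The strength of weak learnability. Machine Learning, 1990.

[19] C. Trimbach, M. Littman. Teaching with IMPACT. arXiv:1903.06209, 2019.

[20] S. Vadhan. On learning vs. refutation. COLT, 2017.

[21] Z. Wang, C. Zhang, R. K. Vinayak. Bridging lifelong and multi-task representation learning via algorithm and complexity measure. arXiv:2511.01847, 2025.

---

# Supplementary Material

Here we prove Theorem 3. We use boosting [18] in the following form: an efficient learner that achieves accuracy $1/2+1/\mathrm{poly}$ under every distribution yields an efficient PAC learner.

## 1 Covers from a learner for unions

**Lemma 3.** *Let $\mathcal G$ be closed under renaming, and suppose that unions of its members are efficiently PAC learnable. Then there are a polynomial $\mathsf p$ and a learner, efficient in $N,R,1/\alpha,1/\beta,1/\delta'$, with the following property. Let $R\ge1$, let $P$ be a distribution on $\{0,1\}^N\times\{0,1\}$, and fix $g\in\mathcal G$. With probability at least $1-\delta'$, the output $F$ satisfies $P(y=0,z\in F)\le\beta$, and it also satisfies $P(y=g(z)=1,z\notin F)\le\alpha$ provided that*
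$$P(y=1,g(z)=0)\le R\alpha\qquad\text{and}\qquad P(y=0,g(z)=1)\le\beta/\mathsf p(N,R). \tag{6}$$

*Proof.* 1. *Parameters.* Let $m_0\ge1$ be the sample size of the PAC learner for unions of $T$ functions on $TN$ variables, with error and failure probability $1/4$. As $m_0$ is polynomial, we can choose $T=\mathrm{poly}(N,R)$ with $e^{-T/(3R)}\le1/(8m_0)$. Take $\mathsf p(N,R)\ge256RTm_0$, and set $\tau=\alpha/(64T)$ and $\omega=8R\alpha/\beta$.

2. *The learner.* It maintains a function $p:\{0,1\}^N\to[0,1]$, initially zero. This function defines two measures,
$$\mu_1(z)=(1-p(z))P(z,1),\qquad \mu_0(z)=\omega\,p(z)P(z,0).$$
Write $|\mu_b|$ for their total masses and $\bar\mu_b$ for their normalizations. The *gain* of a function $\phi$ with values in $[-1,1]$ is $\mu_1(\phi)-\mu_0(\phi)$, where $\mu(\phi)$ denotes the integral.

In each round, the candidates are the constants $\pm1$ and the functions produced in step 3. The learner estimates their gains to within $\tau/2$. If some estimate is at least $3\tau/2$, it adds $\tau\phi/(1+\omega)$ to $p$ for that candidate and clips the result to $[0,1]$. Otherwise it stops.

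An update uses a function of gain at least $\tau$. Expanding the squares shows that it decreases
$$\sum_z\left[(1-p(z))^2P(z,1)+\omega\,p(z)^2P(z,0)\right]$$
by at least $\tau^2/(1+\omega)$, and clipping does not increase this sum. The sum starts at most at 1, so there are at most $(1+\omega)/\tau^2$ updates. At termination all candidates have gain below $2\tau$. In particular,
$$\big||\mu_1|-|\mu_0|\big|<2\tau. \tag{7}$$

3. *The candidates.* Assume (6), (7) and $\mu_1(g)>\alpha/2$. We show how to find a function of gain at least $2\tau$. The assumptions give $|\mu_1|\ge\alpha/2$ and $|\mu_0|\ge\alpha/4$, so both $\bar\mu_b$ can be sampled efficiently by rejection. They also give
$$\bar\mu_1(g)\ge\frac{\alpha/2}{\alpha/2+R\alpha}\ge\frac1{3R},\qquad \bar\mu_0(g)\le\frac{\omega\beta/\mathsf p}{\alpha/4}\le\frac1{8Tm_0}.$$

Draw a fair label $y$ and then $(z_1,\dots,z_T)\sim\bar\mu_y^T$. The label differs from the union $g(z_1)\vee\dots\vee g(z_T)$ with probability at most $1/(8m_0)$. Run the PAC learner on $m_0$ such examples. With probability at least $3/4-1/8$, its hypothesis $H$ predicts $y$ with error at most $3/8$. This means that $\bar\mu_1^T(H)-\bar\mu_0^T(H)\ge1/4$.

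Choose one of the $T$ arguments of $H$ uniformly. Fix the earlier arguments to draws from $\bar\mu_1$ and the later ones to draws from $\bar\mu_0$. By telescoping, the resulting function $\phi$ satisfies $\mathbb E[\bar\mu_1(\phi)-\bar\mu_0(\phi)]\ge1/(4T)$. This difference is at most 1, so it is at least $1/(8T)$ with probability at least $1/(8T)$. In that case the gain of $\phi$ is at least
$$\frac{|\mu_1|}{8T}-2\tau\ge2\tau .$$

In every round we repeat this procedure polynomially often, and abandon runs in which rejection sampling takes too long. With enough repetitions and estimation samples, the total probability of a failure in any round is at most $\delta'/2$.

4. *The output.* Let $F=\{p\ge1/2\}$. Under (6), step 3 shows that $\mu_1(g)\le\alpha/2$ at termination. Hence $P(y=g(z)=1,z\notin F)\le2\mu_1(g)\le\alpha$. Also, $|\mu_0|\le\alpha/2+R\alpha+2\tau\le2R\alpha$ by (7), so
$$P(y=0,z\in F)\le2|\mu_0|/\omega\le\beta/2.$$
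Finally, the learner estimates this last probability to within $\beta/4$, with failure probability $\delta'/2$. It returns $\emptyset$ if the estimate exceeds $3\beta/4$, and $F$ otherwise. This leaves $F$ unchanged under (6), and it ensures the bound $\beta$ in all cases. □

## 2 A curriculum that hides a union

Fix $N$ and $T$. An *instance* $I$ consists of $u_1,\dots,u_T\in\mathcal H$ on $N$ variables, with union $f$, and of distributions $Q_0,Q_1$ supported on $f^{-1}(0)$ and $f^{-1}(1)$. We view a draw from $Q_b$ as an encryption of $b$ and call it a *block*. The descriptions of the $u_j$ form the *key*.

We build a network in which each level decrypts random masks for the next level. Each level has masks on a somewhat larger part of the input space than the level below. The masked computation cancels what a single label would reveal on the unmasked part.

**Messages.** Let $f_j=u_1\vee\dots\vee u_j$. Fix a circuit $\mathcal C$ of size $\mathrm{poly}(N,T)$, the same for all instances, in which every gate is a Boolean function of two distinct wires. Its inputs are the key and a block $\xi$. Among its wires are $f(\xi)$ and $e_j=\neg f(\xi)\vee f_j(\xi)$ for $j\le T$.

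Draw an independent uniform mask bit $r_w$ for every wire $w$. The resulting *live message* lists

- the constant 1;
- the bits $r_w$ and $\bar r_w=1-r_w$, for every wire $w$;
- the bits $t_{w,a,b}=\phi(a\oplus r_{w'},\,b\oplus r_{w''})\oplus r_w$, for every gate $w=\phi(w',w'')$ and all $a,b\in\{0,1\}$.

Let $\lambda$ be its length. The *dead message* is $0^\lambda$. A *predecessor* of a live message is live with fresh masks with probability $2/3$, and dead otherwise. The predecessor of the dead message is dead.

**One level.** A level receives a message, whose first bit we call $B$, and blocks $\xi_1,\dots,\xi_\lambda$. For each block $\xi$ it contains the gates below. All blocks use the same incoming message, and $r_w,\bar r_w,t_{w,a,b}$ denote its entries.

First, for each wire $w$ of $\mathcal C$ there is a gate $\hat w$.

- For a key bit, $\hat w$ copies $r_w$ if that bit is 0, and $\bar r_w$ otherwise.
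- For a bit $\xi(l)$ of the block, $\hat w=(\neg\xi(l)\wedge r_w)\vee(\xi(l)\wedge\bar r_w)$.
- For $w=\phi(w',w'')$, $\hat w$ is the OR of the four terms $[\![\hat w'=a]\!]\wedge[\![\hat w''=b]\!]\wedge t_{w,a,b}$.

Each conjunction here is a separate gate, and the ORs are computed by balanced trees of binary gates. By induction, $\hat w=w\oplus r_w$ if the message is live, and $\hat w=0$ if it is dead.

Next, with $W_0=0$, the level contains for each $j\le T$ the three gates
$$c_j=\neg B\vee r_{e_j},\qquad c_j'=\neg B\vee\hat e_j,\qquad W_j=(u_j(\xi)\vee W_{j-1}\vee B)\wedge c_j\wedge c_j'.$$
Since $r\wedge(e\oplus r)=r\wedge\neg e$, we have
$$W_j=\begin{cases}f_j(\xi)&\text{if the message is dead,}\\ r_{e_j}\wedge f(\xi)\wedge\neg f_j(\xi)&\text{if it is live.}\end{cases} \tag{8}$$

Finally, it contains $V_1=\hat f\wedge\bar r_f$, $V_2=\neg\hat f\wedge r_f$, $V=V_1\vee V_2$, and the output gate $V\vee W_T$. All of these gates belong to $\mathcal H^+$.

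**Lemma 4.** *(i) For every incoming message, the level outputs $(f(\xi_1),\dots,f(\xi_\lambda))$.*

*(ii) Let $M$ be a message, let $x=(\xi_1,\dots,\xi_\lambda)$ satisfy $f(\xi_k)=M(k)$ for all $k$, and let the incoming message be a random predecessor of $M$. Then each gate equals 1 with probability $\psi(M,x)$, where the function $\psi$ depends on the position of the gate but not on the instance, and reads at most one bit of $x$.*

*Proof.* (i) If the message is dead, $V=0$ and $W_T=f(\xi)$. If it is live, $V=f(\xi)$ and $W_T=0$.

(ii) Consider the gates of block $k$. The law of $B$ depends only on $M$. Given $B$, the gates other than the $W_j$ equal 1 with the following probabilities.

| Gate | Probability |
|---|---|
| $\hat w$ | $B/2$ |
| a conjunction that reads a bit of the block | $B/2$ times the literal it reads |
| one of the four terms of $\hat w$ | $B/8$ |
| an OR of two such terms | $B/4$ |
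| $c_j$, $c_j'$ | $1-B/2$ |
| $V_1$, $V_2$ | $B\,M(k)/2$ |
| $V$ | $B\,M(k)$ |
| the output | $M(k)$ |

The third row holds because $r_{w'},r_{w''},r_w$ are independent. The fourth holds because the terms are mutually exclusive.

It remains to treat $W_j$. If $M(k)=0$, then $W_j=0$ by (8). If $M(k)=1$, then $M$ is live, and (8) gives
$$\Pr[W_j=1]=\tfrac13\,f_j(\xi_k)+\tfrac23\cdot\tfrac12\,\big(1-f_j(\xi_k)\big)=\tfrac13 .$$
None of these expressions involves the key. We use the same formulas to define $\psi(M,x)$ for all $x$. □

**AND/OR gates.** Here we may take each $u_j$ to be a conjunction, since a disjunction is a union of literals. We modify the level as follows. Use $f_j=u_j$, omit $W_{j-1}$ from $W_j$, and let the output be $V\vee W_1\vee\dots\vee W_T$. For each literal $a$ of the block, add the gate $a\vee B$, whose law involves no key. Then $W_j$ is a conjunction of some of these gates with $c_j$ and $c_j'$. All gates are now conjunctions or disjunctions. Equation (8) is unchanged, and since $W_j\le f(\xi)$ always, so is Lemma 4.

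**The curriculum.** Given instances $I_1,\dots,I_L$, stack $L$ levels. Level $\ell$ uses $I_\ell$, reads its own part $x_\ell$ of the input, and receives the output of level $\ell-1$ as its message. Level 1 receives the dead message from constant gates, whose labels remain 0 in all experiments below.

To draw an input $(x_1,\dots,x_L)$, draw a live message $M_L$ and successive predecessors $M_{L-1},\dots,M_0$. Let $x_\ell$ encrypt the bits of $M_\ell$ independently under $I_\ell$. By Lemma 4(i), level $\ell$ outputs $M_\ell$. The tasks are the gates in topological order. The last one is an output of level $L$ that carries a mask bit of $M_L$.

A *test* is a circuit $\Gamma(Y,\xi)$ with one output bit. Its advantage on an instance $I$ is
$$\mathrm{adv}_I(\Gamma)=\mathbb E_{Y,\ \xi\sim Q_1}\Gamma(Y,\xi)-\mathbb E_{Y,\ \xi\sim Q_0}\Gamma(Y,\xi),\qquad Y\sim Q_0^q\times Q_1^q .$$

**Lemma 5.** *Assume (b). Then there are $q$, $1/\theta$ and a size bound, all polynomial in $N$ and $T$, such that for every finitely supported distribution $\pi$ over instances, some test within the size bound has $\mathbb E_{I\sim\pi}\,\mathrm{adv}_I(\Gamma)\ge\theta$.*

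*Proof.* 1. The curriculum has $n=\mathrm{poly}(L,N,T)$ tasks, and the learner uses at most $m=\mathrm{poly}(L,N,T)$ examples of each. Choose $L=O(\log(2NT))$ with $(nm+1)(2/3)^L\le0.01$. Draw $I_1,\dots,I_L$ independently from $\pi$. Run the learner and evaluate its hypothesis on one more input, against the mask bit of $M_L$ that the last task carries. It is correct with probability at least $0.81$.

2. For $\ell=0,\dots,L$, define experiment $\mathsf E_\ell$ by changing how each example is generated. The messages are drawn as before. At levels $i\le\ell$, every block encrypts 1 regardless of $M_i$, also in the evaluation input. A training label for a gate at level $i\le\ell$ is a coin of bias $\psi(M_i,x_i)$. A training label at level $i>\ell$ is computed by running that level on $(M_{i-1},x_i)$.

Experiment $\mathsf E_0$ agrees with the real one unless some example has a live $M_0$. So the learner is correct in $\mathsf E_0$ with probability at least $0.8$. In $\mathsf E_L$, the evaluation input is independent of its messages, and the probability is $1/2$. For some $\ell$, it therefore drops by at least $0.3/L$ from $\mathsf E_{\ell-1}$ to $\mathsf E_\ell$.

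3. In $\mathsf E_{\ell-1}$, the parts $x_1,\dots,x_{\ell-1}$ do not depend on the messages. Hence, given the instances, the whole input and $M_\ell,\dots,M_L$, the message $M_{\ell-1}$ is still a random predecessor of $M_\ell$. Each example reveals only one gate. By Lemma 4(ii), we may thus replace the training labels at level $\ell$ by coins of bias $\psi(M_\ell,x_\ell)$ without changing the law of the experiment.

After this replacement, $I_\ell$ is used only to draw the $q=(nm+1)\lambda$ blocks of level $\ell$. The only difference from $\mathsf E_\ell$ is that blocks with message bit 0 come from $Q_0$ rather than $Q_1$.

4. Switch these $q$ blocks one at a time. Some switch lowers the success probability by at least $\theta=0.3/(Lq)$. The other instances, the messages, the blocks of other levels and all coins are independent of $I_\ell$. Here we realize a coin of bias $\psi$ by comparing $\psi$ with a uniform number. By averaging, we can fix all of these so that the drop remains at least $\theta$. The switched block must then have message bit 0.

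Every label is now a constant or a fixed function of one bit of a level-$\ell$ block. The indicator that the learner fails is therefore a circuit in these blocks, with a polynomial size bound that does not depend on $\pi$. Let $\xi$ be the switched block, and take the others from distinct entries of $Y$. This circuit is the required test. □

## 3 Proof of Theorem 3

**(a) implies (b).** This is immediate.

**(b) implies (c).** 1. Let $J=\lceil8(q+1)^2/\theta\rceil$. Consider the instances in which $Q_0$ and $Q_1$ are uniform on lists of $J$ blocks. There are $2^{\mathrm{poly}(N,T)}$ of them. By Lemma 5 and the minimax theorem, some distribution over tests has expected advantage at least $\theta$ on each of them. By Hoeffding's inequality and a union bound, some list of polynomially many tests has average advantage at least $\theta/2$ on each of them. This list is built into our learner.

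2. For a general instance, draw lists of $J$ blocks from $Q_0$ and from $Q_1$. Up to $q+1$ draws from each list are within total variation distance $(q+1)^2/J$ of independent draws from $Q_0$ and $Q_1$, as this bounds the probability of a repeated index. So the tests have average advantage at least $\theta/2-2(q+1)^2/J\ge\theta/4$ on every instance.

3. Let $f$ be a union and $D$ any distribution. If $|D(f=1)-1/2|\ge\theta/32$, a constant has accuracy at least $1/2+\theta/32$. Otherwise let $Q_b$ be $D$ conditioned on $f=b$. Draw $Y$ from the labeled examples, draw $\Gamma$ from the list, and set $h=\Gamma(Y,\cdot)$. With probability at least $\theta/8$, we have $Q_1(h)-Q_0(h)\ge\theta/8$. The accuracy of $h$ is then at least $1/2+\theta/16-\theta/32$. Repeating this and validating the candidates gives a weak learner, and boosting gives (c).

**(c) implies (d).** Apply Lemma 3 to $\mathcal H$ with $\alpha=\beta=\epsilon$ and $R=1/\epsilon$. The best function without false positives satisfies (6), and the conclusion of the lemma gives (d).

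**(d) implies (a).** 1. Call $h\wedge a$ a *guarded function* if $h\in\mathcal H$ and $a$ is a conjunction of at most four literals. We first show that unions $f$ of $T$ guarded functions are efficiently learnable.

If $|D(f=1)-1/2|\ge1/(16T)$, a constant is a weak hypothesis. Otherwise, some term $h\wedge a$ of $f$ has mass at least $7/(16T)$. Under $D$ conditioned on $a$, the function $h$ has no false positives. Run the reliable learner on this conditional distribution with $\epsilon=1/(16T)$, and let $h'$ be its output. The error of $h'\wedge a$ under $D$ is at most
$$\frac12+\frac1{16T}-\frac7{16T}+\frac2{16T}=\frac12-\frac1{4T}.$$
We try all $O(N^4)$ guards, skip those that are too rare to sample from, and validate the results. This is a weak learner, which we boost.

2. Let $\mathcal G$ consist of $\mathcal H^+$ and the negations of its members. Fixing the values of the four overrides shows that every member of $\mathcal G$ is a union of at most 16 guarded functions. So unions of members of $\mathcal G$ are efficiently learnable, and Lemma 3 applies to $\mathcal G$.

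3. Run Algorithm 1 with $s=n$, $\kappa=1$ and $\alpha=\beta/(R\,\mathsf p(d+n,R))$, padding the inputs of all gates to $d+n$ variables. A gate with error at most $R\alpha$ satisfies (6). Hence Lemma 3 provides an efficient $(\alpha,\beta,R)$-cover learner for label 1. Since $\mathcal G$ is closed under negation, it provides one for label 0 as well. By Lemma 2 and the union bound in the proof of Theorem 2, all tasks have error at most $\epsilon$ with probability at least $1-\delta$.

Each cover is a circuit of polynomial size in $x$ and the earlier predictions, and its size bound does not depend on the earlier covers. All predictors and doubt sets together thus form one circuit of polynomial size, and the learner is efficient. □
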